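\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Visiting the Centers in the Traveling Salesman Problem on Uniform Disks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n\ge 3$ disks of radius $R$ in the plane, let $TSPN^*$ be a shortest tour that meets every disk and let $TSP^*$ be a shortest tour through the centers. The detour $|TSP^*|-|TSPN^*|$ is always at most $2Rn$. For $n\ge4$ disjoint disks, Bercea showed that it is at most $1.999Rn$ unless $TSPN^*$ lies on a line or $TSP^*$ is a $2$-approximation, and obtained asymptotic approximation factors of $3.53$ for disjoint disks and $6.728$ for overlapping disks.

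We prove that the detour is at most $1.97Rn$, with no exceptional cases, even when the disks overlap. For disjoint disks we show that $|TSP^*|\le 2.488\,|TSPN^*|+5.5R$. This lowers the two asymptotic factors, for the same algorithms, to $2.49$ and $5.4$. Finally, we disprove the conjecture of H\"ame, Hyyti\"a and Hakula that the detour is at most $\sqrt3Rn$ for small $R$. It fails for every $n\ge 11$, and no constant below $4/\sqrt5\approx1.789$ can replace $\sqrt3$ for all $n$.
\end{abstract}

\section{Introduction}

In the Traveling Salesman Problem with Neighborhoods (TSPN), introduced by Arkin and Hassin~\cite{AH}, one looks for a shortest closed curve that meets each of $n$ given regions. When the regions are points, this is the Euclidean TSP, which has a polynomial time approximation scheme (PTAS)~\cite{Arora,Mitchell}. We consider disks of a common radius $R$. Disjoint uniform disks also admit a PTAS~\cite{DM,Spirkl}, and disks of arbitrary radii admit a constant factor approximation~\cite{DT2}. Our subject is the simplest method for disks, which is to run a TSP routine on their centers. Its quality depends on how much longer the optimal tour $TSP^*$ on the centers can be than the optimal tour $TSPN^*$ on the disks.

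Dumitrescu and Mitchell~\cite{DM} analyzed this method. Walking from $TSPN^*$ to each center and back gives
\begin{equation}\label{eq:trivial}
|TSP^*|\le |TSPN^*|+2Rn.
\end{equation}
For disjoint disks, an area argument gives $Rn\le\frac4\pi|TSPN^*|+4R$, and hence a factor of $1+8/\pi<3.547$. All factors for uniform disks in this paper are asymptotic, meaning that they allow an additive $O(R)$ term. Dumitrescu and Mitchell also showed that the method cannot achieve a factor below $2$. For overlapping disks, Dumitrescu and T\'oth~\cite{DT} applied it to a maximal disjoint subfamily and obtained a factor of $6.75$.

H\"ame, Hyyti\"a and Hakula~\cite{HHH} conjectured that, for small $R$, the \emph{detour} term $2Rn$ in~\eqref{eq:trivial} can be replaced by $\sqrt3Rn$. Experiments of M\"uller~\cite{Muller}, as reported in~\cite{Bercea}, suggest that this may fail beyond five disks. Bercea~\cite{Bercea} proved the conjecture for $n=3$ and showed that, for $n\ge4$ disjoint disks, one of three alternatives holds: $TSPN^*$ lies on a line, the detour is at most $1.999Rn$, or $|TSP^*|\le2|TSPN^*|$. The same work lowers the two factors above to $3.53$ and $6.728$. We know of no later published improvement of these bounds.

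\paragraph*{Contributions.}
We replace the three alternatives by a single stronger inequality and improve both factors.

\begin{theorem}\label{thm:main}
The following hold for any $n\ge3$ disks of radius $R$ in the plane.
\begin{itemize}
\item[(i)] $|TSP^*|\le|TSPN^*|+1.97Rn$. The disks may overlap, and the same bound holds for balls of radius $R$ in any dimension.
\item[(ii)] If the disks are disjoint, then
\[
|TSP^*|\le 2|TSPN^*|+0.4211Rn+4R
\quad\text{and}\quad
|TSP^*|\le 2.488\,|TSPN^*|+5.5R.
\]
\item[(iii)] For possibly overlapping disks, the algorithm of~\cite{DT}, run with an $a$-approximation for the TSP on points, returns a tour of length at most $(2.488a+2.906)|TSPN^*|+(5.5a+11)R$.
\end{itemize}
\end{theorem}

With a PTAS for points, the factors in (ii) and (iii) become $2.49$ and $5.4$. In the other direction, we settle the conjecture in the negative.

\begin{theorem}\label{thm:lower}
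For every $n\ge4$ there are $n$ disjoint disks of a common radius $R$ in the plane with
\[
|TSP^*|\ge|TSPN^*|+\Big(\frac{4}{\sqrt5}\,n-0.62\Big)R.
\]
For every $n\ge11$ there is a fixed set of $n$ centers for which the detour exceeds $\sqrt3Rn$ for all sufficiently small $R>0$.
\end{theorem}

As in~\cite{Bercea}, the starting point for (i) is that a large detour forces many sharp turns. We slide the visited points continuously to the centers and keep the tour optimal along the way. It then suffices to show that the angles of an optimal tour on \emph{points} cannot be very small on average. The difficulty is that a path with rapidly growing edges can have only tiny angles and still admit no exchange of nearby edges. We handle this by comparing such a path with the other strand of the tour that reaches the same scale (Section~\ref{sec:structure}).

For (ii) we abandon the order in which $TSPN^*$ visits the disks. We go along both sides of $TSPN^*$ and collect each center from the side on which it lies. The cost of each step is bounded in terms of how much the curve turns, and the turning terms add up to a constant. We also sharpen the area argument (Section~\ref{sec:bounds}). Theorem~\ref{thm:lower} comes from a chain of tangent circles (Section~\ref{sec:lower}).

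\paragraph*{Preliminaries.}
Disks are closed and have distinct centers $O_1,\dots,O_n$. We write $|\cdot|$ for the length of a segment, path or tour. At a vertex $v$ of a tour, $\theta_v\in[0,\pi]$ is the angle between the two incident edges, so a sharp turn has small $\theta_v$. The gradient of the tour length with respect to $v$ is a sum of two unit vectors at angle $\theta_v$, and so has norm $2\cos(\theta_v/2)$.

A tour is \emph{$2$-optimal} if any two distinct edges $uu'$ and $vv'$, both written in the direction of travel, satisfy
\begin{equation}\label{eq:2opt}
|uu'|+|vv'|\le|uv|+|u'v'|.
\end{equation}
Optimal tours are $2$-optimal. We use two further known facts. A shortest tour through a finite planar point set is a simple polygon unless the points are collinear~\cite{QS}. The points within distance $\rho$ of a connected planar geometric graph $G$ cover an area of at most $2\rho|G|+\pi\rho^2$~\cite{DT}.

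\section{Sharp Turns and a Structural Theorem}\label{sec:structure}

In this section we fix a $2$-optimal tour on $n\ge3$ distinct points of $\mathbb R^d$. We will show that the average of $\sin^2(\theta_v/2)$ is at least $1/32$.

\subsection{Consecutive Edges}

Let $v$ be a vertex with neighbors $u$ and $w$, and let $\ell_v\le L_v$ be the lengths of its two edges. Define
\[
g_v=\frac{|uv|+|vw|-|uw|}{2},\qquad \eps_v=1-\frac{g_v}{\ell_v},\qquad \tau_v=\frac{g_v}{L_v}.
\]
We have $0\le g_v\le\ell_v$, so $0\le\eps_v\le1$ and $0\le\tau_v\le1-\eps_v$. By the law of cosines,
\begin{equation}\label{eq:half}
\sin^2(\theta_v/2)=\frac{|uw|^2-(L_v-\ell_v)^2}{4\ell_vL_v}=\frac{(\ell_v-g_v)(L_v-g_v)}{\ell_vL_v}=\eps_v(1-\tau_v).
\end{equation}
Applying~\eqref{eq:2opt} to the two edges adjacent to an edge $uv$ gives
\begin{equation}\label{eq:local}
g_u+g_v\le|uv|.
\end{equation}

Order the edges by length, breaking ties arbitrarily. The words ``shorter'' and ``longer'' refer to this order. An edge is a \textbf{valley} if it is shorter than both adjacent edges, a \textbf{peak} if it is longer than both, and a \textbf{slope} otherwise. There are as many valleys as peaks, say $m\ge1$ of each. The \emph{base} of a slope is the endpoint it shares with its shorter neighbor, and the other endpoint is its \emph{tip}. Inequality~\eqref{eq:local} now reads
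\begin{equation}\label{eq:types}
\begin{aligned}
\eps_u+\eps_v&\ge1 &&\text{for a valley } uv,\\
\tau_u+\tau_v&\le1 &&\text{for a peak } uv,\\
\tau_u&\le\eps_v &&\text{for a slope with base $u$ and tip $v$.}
\end{aligned}
\end{equation}
Each vertex is either the base of one slope or an endpoint of one peak, according to the type of its longer edge. Likewise, it is either the tip of one slope or an endpoint of one valley. Therefore
\begin{equation}\label{eq:transfer}
\sum_v\tau_v\le m+\sum_{v\text{ a tip}}\eps_v\le\sum_v\eps_v.
\end{equation}

\subsection{Steep Slopes}

A slope $e$ with tip $v$ is \textbf{steep} if $L_v\ge5|e|$. The inequalities~\eqref{eq:types} say little about long runs of steep slopes, so we need exchanges between edges that are far apart on the tour.

For an edge $e$ other than the longest one, let $I(e)$ be the maximal subpath of the tour whose longest edge is $e$. The edges just before and just after $I(e)$ are its \emph{bounding edges} (they may coincide). The shorter of them is the \emph{parent} $e^+$ of $e$. This is the Cartesian tree~\cite{Vuillemin} of the edge lengths. A child of $f$ is the longest edge in a maximal run of shorter edges adjacent to $f$. Hence a valley has no child, a slope has at most one, and a peak has at most two.

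Call a steep slope \textbf{regular} if its parent is a slope and is not the second longest edge of the tour. At most $2m+1$ steep slopes are not regular.

Give each edge $f$ a weight $\omega(f)$, equal to $\eps_v$ if $f$ is a slope with tip $v$, and equal to $1$ otherwise. For a slope we have $\omega(f)|f|=|f|-g_v$. Put
\[
Y(e)=\sum_{f\in I(e)}\omega(f)|f|.
\]

\begin{lemma}\label{lem:steep}
Every regular slope $e$ satisfies $\displaystyle \frac{20}{3}\cdot\frac{Y(e)}{|e|}+4\,\omega(e^+)\ge1$.
\end{lemma}

\begin{proof}
Write $y=Y(e)/|e|$ and $w=\omega(e^+)$, and suppose that $\frac{20}3y+4w<1$. Then $\omega(e)\le y<3/20$ and $w<1/4$. We will find three vertices that lie in pairwise almost opposite directions from a common origin, which is impossible.

Label the vertices periodically as $x_i$, $i\in\mathbb Z$, so that $I(e)=x_p\cdots x_q$, the tip of $e$ is $x_q$, and $x_0$ is an endpoint of the shortest edge of $I(e)$. That edge is a valley, so $x_0$ is not a tip and $p\le0<q$. Since $e^+$ is a slope, $I(e^+)$ consists of $I(e)$ and $e^+$, and
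\[
Y(e^+)=Y(e)+w|e^+|.
\]
Write $\{p-1,q+1\}=\{j,j'\}$, where $j$ is the index of the tip of $e^+$. At least two edges are longer than $e^+$, so each of $I(e)$ and $I(e^+)$ has two distinct bounding edges.

\textbf{Step 1: radii and savings.}
Set $r_0=0$ and $r_{\pm1}=|x_0x_{\pm1}|$. For $i\ge1$ set $r_{i+1}=r_{i-1}+|x_{i-1}x_{i+1}|$, and define the remaining negative indices symmetrically. Then $r_i\ge|x_0x_i|$, so
\[
s(i,k)=\tfrac12\big(r_i+r_k-|x_ix_k|\big)\ge0.
\]
These numbers are a variant of the savings of Clarke and Wright~\cite{CW}. We have $s(0,1)=0$ and
\[
s(i,i+1)-s(i-1,i)=|x_{i-1}x_i|-g_{x_i}\qquad(i\ge1),
\]
and symmetrically for negative indices. Summing, and using that $x_0$ is not a tip,
\[
s(p-1,p)+s(q,q+1)=|I(e)|-\sum_{p\le i\le q,\ i\ne0}g_{x_i}\le Y(e).
\]
Inequality~\eqref{eq:2opt} for the bounding edges of $I(e)$ gives
\[
s(p-1,q)+s(p,q+1)\le s(p-1,p)+s(q,q+1)\le Y(e).
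\]
All terms are nonnegative, and the same argument applies to $I(e^+)$. Hence
\begin{equation}\label{eq:savings}
s(q,j)\le Y(e),\qquad s(q,j')\le Y(e),\qquad s(j,j')\le Y(e^+).
\end{equation}

\textbf{Step 2: the three radii are large.}
For $i\ge1$ we have $r_{i+1}\ge|x_{i-1}x_{i+1}|\ge|x_ix_{i+1}|-g_{x_i}$. The resulting bound on $r_{i+1}$ also holds for $i=0$, and there is a symmetric bound for negative indices. By~\eqref{eq:local} it follows that $r_i\ge g_{x_i}$ for all $i\neq0$. Thus
\[
r_q\ge(1-y)|e|,\qquad r_j\ge(1-w)|e^+|.
\]
Let $h$ be the longer bounding edge of $I(e)$. It ends at $x_{j'}$, and $|h|\ge5|e|$ because $e$ is steep. Every vertex $v$ of $I(e)$ has $g_v\le|e|$, so
\[
r_{j'}\ge|h|-|e|\ge\max\big\{4|e|,\ \tfrac45|e^+|\big\}.
\]

\textbf{Step 3: three directions.}
For $i\in\{q,j,j'\}$ let $u_i=(x_i-x_0)/r_i$, a vector of norm at most $1$. For two of these indices,
\[
(r_i+r_k)^2-4s(i,k)(r_i+r_k)\le|x_ix_k|^2\le r_i^2+r_k^2-2r_ir_k\langle u_i,u_k\rangle,
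\]
and so $\frac12(1+\langle u_i,u_k\rangle)\le s(i,k)(1/r_i+1/r_k)$. Since $\|u_q+u_j+u_{j'}\|^2\ge0$, the three inner products sum to at least $-3/2$. Adding the three inequalities and using~\eqref{eq:savings} and Step~2, we get
\begin{align*}
\frac34&\le\frac{2Y(e)}{r_q}+\big(2Y(e)+w|e^+|\big)\Big(\frac1{r_j}+\frac1{r_{j'}}\Big)\\
&\le\frac{2y}{1-y}+\frac{2y+w}{1-w}+\frac y2+\frac{5w}4\\
&=\Big(\frac2{1-y}+\frac52\Big)y+\Big(\frac{1+2y}{1-w}+\frac54\Big)w\ \le\ 5y+3w.
\end{align*}
The last step uses $y<3/20$ and $w<1/4$. But $5y+3w=\frac34(\frac{20}3y+4w)<\frac34$, a contradiction.
\end{proof}

Steep slopes grow geometrically, so one edge contributes substantially to only a few of these inequalities. To quantify this, define
\[
\varphi(t)=\sum_{i\ge0}\min\Big\{1,\frac{20}3\cdot\frac t{5^i}\Big\}.
\]
Then $\varphi(t)\le\frac{25}3t$, $\varphi(t)\le1+\frac53t$ and $\varphi(1)=\frac73$.

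\begin{lemma}\label{lem:count}
The number of regular slopes is at most
\[
\frac{28}3m+\sum_{v\text{ a tip}}\big(2\varphi(\eps_v)+\min\{1,4\eps_v\}\big).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:steep}, each regular slope $e$ satisfies
\[
1\le\min\{1,4\omega(e^+)\}+\sum_{f\in I(e)}\min\Big\{1,\frac{20}3\cdot\frac{\omega(f)|f|}{|e|}\Big\}.
\]
We sum this over all regular $e$. A slope has at most one child, so the first terms contribute at most $\sum_{v\text{ a tip}}\min\{1,4\eps_v\}$.

Now fix an edge $f$ and one of the two directions of travel. Let $e_0,e_1,\dots$ be the regular slopes, in increasing order, that run from base to tip in this direction and have $f\in I(e_i)$. The paths $I(e_i)$ are nested, and $e_i$ is the last edge of $I(e_i)$. Hence $I(e_{i+1})$ contains the edge following $e_i$, which gives $|e_{i+1}|\ge5|e_i|$. Also $|e_0|\ge|f|$. Over both directions, $f$ therefore contributes at most $2\varphi(\omega(f))$. For the $2m$ valleys and peaks this totals $4m\varphi(1)=\frac{28}3m$.
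\end{proof}

\subsection{Structural Theorem}

\begin{theorem}\label{thm:angles}
Every $2$-optimal tour on $n\ge3$ distinct points of $\mathbb R^d$ satisfies
\[
\sum_v\sin^2(\theta_v/2)\ge\frac n{32}
\qquad\text{and}\qquad
\sum_v2\cos(\theta_v/2)\le\sqrt{\frac{31}8}\;n<1.97n.
\]
\end{theorem}

\begin{proof}
The second inequality follows from the first by Cauchy--Schwarz. For the first, give each vertex the budget
\[
B_v=32\sin^2(\theta_v/2)+8(\tau_v-\eps_v)=24\eps_v+8\tau_v(1-4\eps_v),
\]
where we used~\eqref{eq:half}. By~\eqref{eq:transfer}, it suffices to prove that $\sum_vB_v\ge n$.

If $\eps_v\le1/4$, then $B_v\ge24\eps_v$. If $\eps_v\ge1/4$, then $\tau_v\le1-\eps_v$ gives
\[
B_v\ge32\eps_v^2-16\eps_v+8=6+2(4\eps_v-1)^2=16\eps_v+8(2\eps_v-1)^2.
\]
In particular $B_v\ge16\eps_v$ always. By~\eqref{eq:types}, the endpoints of the valleys have total budget at least $16m$.

For a tip $v$, let $\chi_v=0$ if its slope is steep and $\chi_v=1$ otherwise, and put
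\[
C_v=2\varphi(\eps_v)+\min\{1,4\eps_v\}+\chi_v.
\]
We count the edges. There are $2m$ valleys and peaks, at most $2m+1$ steep slopes that are not regular, and $\sum\chi_v$ slopes that are not steep. With Lemma~\ref{lem:count},
\[
n\le4m+1+\frac{28}3m+\sum_{v\text{ a tip}}C_v\le16m+\sum_{v\text{ a tip}}C_v.
\]
It remains to check that $C_v\le B_v$ for each tip. Write $\eps=\eps_v$.

\textbf{Case 1: $\eps\ge1/4$.} Then $C_v\le4+\frac{10}3\eps\le\max\{6,16\eps\}\le B_v$.

\textbf{Case 2: $\eps<1/4$ and the slope is steep.} Then $C_v\le\frac{62}3\eps\le24\eps\le B_v$.

\textbf{Case 3: $\eps<1/4$ and the slope is not steep.} Then $\tau_v\ge(1-\eps)/5$, so $B_v\ge1.6+16\eps+6.4\eps^2$. For $\eps\le0.15$ we use $C_v\le1+\frac{62}3\eps$, and for $\eps\ge0.15$ we use $C_v\le3+\frac{22}3\eps$. Accordingly, $B_v-C_v$ is at least
\[
0.6-\tfrac{14}3\eps+6.4\eps^2\qquad\text{or}\qquad-1.4+\tfrac{26}3\eps+6.4\eps^2.
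\]
The first expression decreases on $[0,0.15]$ and the second increases on $[0.15,0.25]$. Both equal $0.044>0$ at $\eps=0.15$.
\end{proof}

\section{Improved Bounds on TSPN}\label{sec:bounds}

\subsection{The Detour Bound}

The sum $\sum_v2\cos(\theta_v/2)$ is the rate at which a tour shortens when its vertices grow into very small disks, which is the setting of~\cite{HHH}. We observe that a bound on this rate controls the detour for every radius.

\begin{lemma}\label{lem:flow}
Suppose that every optimal tour on $n$ distinct points of $\mathbb R^d$ has $\sum_v2\cos(\theta_v/2)\le C$. Then $|TSP^*|\le|TSPN^*|+CR$ for any $n$ balls of radius $R$ in $\mathbb R^d$.
\end{lemma}

\begin{proof}
Choose a point $P_i$ of $TSPN^*$ in the $i$-th ball. For $t\in[0,1]$, let $F_\sigma(t)$ be the length of the tour through the points $(1-t)P_i+tO_i$ in the order $\sigma$, and let $F=\min_\sigma F_\sigma$. Then $F$ is Lipschitz, $F(0)\le|TSPN^*|$ and $F(1)=|TSP^*|$.

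Two of the moving points coincide for at most one $t$. So for almost every $t\in(0,1)$ the points are distinct and $F$ is differentiable. Fix such a $t$ and an order $\sigma$ that is optimal at $t$. The function $F_\sigma-F$ has a minimum at $t$, so
\[
F'(t)=F_\sigma'(t)\le R\sum_v2\cos(\theta_v/2)\le CR.
\]
Integrating over $[0,1]$ proves the lemma.
\end{proof}

Theorem~\ref{thm:angles} and Lemma~\ref{lem:flow} together prove Theorem~\ref{thm:main}(i).

\subsection{Disjoint Uniform Disks}

We now prove Theorem~\ref{thm:main}(ii). Scale so that $R=1$, and take $\delta>0$ so small that any two centers are more than $2+2\delta$ apart. We first construct a curve that runs along both sides of $TSPN^*$.

\begin{lemma}\label{lem:thin}
There is a simple closed polygon $\Gamma$ with $|\Gamma|<2|TSPN^*|+\delta$ such that every center lies in the exterior of $\Gamma$, at distance less than $1+\delta$ from it, and no vertex of $\Gamma$ lies in a disk or on the perpendicular bisector of two centers.
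\end{lemma}

\begin{proof}
Choose a point of $TSPN^*$ in each disk. Then $TSPN^*$ is a shortest tour through these points, so it is a simple polygon or a segment traversed twice. None of its corners is interior to a disk, since cutting off such a corner inside the disk would shorten the tour. As the disks are disjoint, an arbitrarily small motion of the corners takes them out of all disks and makes the curve miss all centers.

In the polygon case, also delete a very short piece at one corner. In both cases we now have a simple polygonal arc with no vertex in a disk. Let $\Gamma$ be the boundary of a thin polygonal neighborhood of this arc, with vertices close to those of the arc. If all changes are small enough, then $\Gamma$ has the required properties after a final small perturbation that moves its vertices off the bisectors.
\end{proof}

Orient $\Gamma$ clockwise, so that its exterior is on the left. Let $P_i$ be a point of $\Gamma$ nearest to $O_i$, and number the centers so that $P_1,\dots,P_n$ appear in this cyclic order. The \emph{spokes} $O_iP_i$ are pairwise disjoint, and each meets $\Gamma$ only at $P_i$. Let $\eta_i$ be the simple polygonal arc that goes from $O_i$ to $P_i$, follows $\Gamma$ to $P_{i+1}$, and then goes to $O_{i+1}$. Let $s_i$ be the length of its part on $\Gamma$. Let $W_i$ be the sum of its signed turning angles, with left turns positive.

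Suppose the spoke at $P_i$ splits the angle on the left of $\Gamma$ into angles $\beta$ and $\beta'$. Then $\Gamma$ turns by $\pi-\beta-\beta'$ at $P_i$, while $\eta_{i-1}$ and $\eta_i$ turn there by $\pi-\beta$ and $\pi-\beta'$. The total turning of $\Gamma$ is $-2\pi$, so
\begin{equation}\label{eq:turning}
\sum_{i=1}^n(W_i-\pi)=-2\pi.
\end{equation}

Put $\mu=2/\pi$ and
\[
J(r)=\sqrt{r^2-\mu^2}-\mu\arccos(\mu/r)\qquad(r\ge1),
\]
and set $J(r)=J(1)$ for $r<1$. For $r>1$ we have $J'(r)=\sqrt{1-\mu^2/r^2}\le 1$. Let $\kappa=2J(1)=0.42102\ldots$

\begin{lemma}\label{lem:step}
For every $i$, we have $|O_iO_{i+1}|\le s_i-\mu(W_i-\pi)+\kappa+2\delta$.
\end{lemma}

\begin{proof}
Write $O,O',P,P'$ for $O_i,O_{i+1},P_i,P_{i+1}$, and drop the index from $\eta$, $s$ and $W$. Rotate the plane so that $OO'$ is horizontal with $O$ on the left. Let $X$ be the \emph{lowest} point of $\eta$ on the perpendicular bisector of $OO'$. The two spokes do not reach the bisector, so $X$ is interior to an edge of $\Gamma$ that crosses it transversally. For some $r>1$ and $\theta\in(-\pi/2,\pi/2)$,
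\[
X-O=r(\cos\theta,-\sin\theta),\qquad O'-X=r(\cos\theta,\sin\theta).
\]
Let $\alpha$ be the signed angle swept around $O$ by the part of $\eta$ from $P$ to $X$. Let $\alpha'$ be the signed angle swept around $O'$ by the part from $X$ to $P'$.

\textbf{Step 1: $W\le\alpha+\alpha'+2\theta$.}
We use the secant map of Hopf~\cite{Hopf}. Parametrize $\eta$ by $[0,1]$, with $X=\eta(t_0)$. Since $\eta$ is simple, the direction of $\eta(t')-\eta(t)$ has a continuous real-valued argument $\Theta(t,t')$ on the convex set $0\le t<t'\le1$. It is constant while both points lie on one edge, and this constant changes by the turning angle from each edge to the next. Its value on the first spoke is $\Theta(0,t_0)-\alpha$, and its value on the last spoke is $\Theta(t_0,1)+\alpha'$. Hence
\[
W=\alpha+\alpha'+\Theta(t_0,1)-\Theta(0,t_0).
\]
Normalize $\Theta$ so that its value on the edge through $X$ lies in $(-\pi/2,3\pi/2)$. No point of $\eta$ is directly below $X$. So $\Theta(t_0,t')$ stays in $(-\pi/2,3\pi/2)$ as $t'$ increases, which forces $\Theta(t_0,1)=\theta$. For the same reason $X-\eta(t)$ never points straight up, so $\Theta(t,t_0)$ stays above $-3\pi/2$ as $t$ decreases. Since $\Theta(0,t_0)\equiv-\theta\pmod{2\pi}$, we get $\Theta(0,t_0)\ge-\theta$. This proves the claim.

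\textbf{Step 2: winding costs length.}
We show that the part of $\eta$ from $P$ to $X$ has length at least
\begin{equation}\label{eq:halfpath}
\mu\alpha+J(r)-J(|OP|)\ \ge\ \mu\alpha+J(r)-\kappa/2-\delta.
\end{equation}
Use polar coordinates $(\rho,\psi)$ around $O$, with $\psi$ continuous along the path. The left side of~\eqref{eq:halfpath} is the total change of $\mu\psi+J(\rho)$. Outside the disk centered at $O$, this function has a gradient of norm $(\mu^2/\rho^2+J'(\rho)^2)^{1/2}=1$, so it changes by at most the length traveled.

Inside the disk, $\Gamma$ has no vertices. The path there consists of complete chords, and of an initial half-chord if $P$ is in the open disk, since $P$ is then the midpoint of its chord. Split each complete chord at its midpoint. A half-chord that subtends an angle $\gamma\le\pi/2$ at $O$ has length $\sin\gamma\ge\mu\gamma$, and $J$ is constant on it. This proves the bound. In the same way, the part from $X$ to $P'$ has length at least $\mu\alpha'+J(r)-\kappa/2-\delta$.

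\textbf{Step 3: conclusion.}
The two steps give
\[
s\ge\mu W+2\big(J(r)-\mu\theta\big)-\kappa-2\delta.
\]
For fixed $r$, the function $r\cos\theta+\mu\theta$ is concave on $(-\pi/2,\pi/2)$. Its maximum is attained at $\sin\theta=\mu/r$ and equals $J(r)+\mu\pi/2$. Therefore $2(J(r)-\mu\theta)\ge2r\cos\theta-\mu\pi=|OO'|-\mu\pi$, and the lemma follows.
\end{proof}

Summing Lemma~\ref{lem:step} over $i$ and using~\eqref{eq:turning} gives $|TSP^*|\le|\Gamma|+2\pi\mu+(\kappa+2\delta)n$. Letting $\delta\to0$, we obtain
\begin{equation}\label{eq:twosided}
|TSP^*|\le2|TSPN^*|+\kappa n+4,
\end{equation}
which is the first inequality of Theorem~\ref{thm:main}(ii).

Since $|TSP^*|\ge2n$, inequality~\eqref{eq:twosided} alone gives a factor of $4/(2-\kappa)<2.54$. To go further, we improve the constant $4/\pi\approx1.273$ in the area argument of~\cite{DM}. We do so by also counting area between the disks, comparing each Voronoi cell with a regular hexagon as in the classical treatment of circle packings~\cite{FT}.

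\begin{lemma}\label{lem:packing}
If a polygonal tour $\mathcal T$ meets $n$ disjoint unit disks, then $n\le1.1571\,|\mathcal T|+3.42$.
\end{lemma}

\begin{proof}
We may assume $n\ge2$. Let $\rho=2\cos(\pi/9)$. Fix a disk, with center $O$ and Voronoi cell $V$, and a point $P$ of $\mathcal T$ on its boundary. Let $K$ be the disk of radius $\rho$ around $P$. We claim that $V\cap K$ has area at least $3.2486$. The cells have disjoint interiors, so the claim gives $3.2486\,n\le2\rho|\mathcal T|+\pi\rho^2$, which implies the lemma.

The unit disk around $O$ lies in $V$. It meets $K$ in a lens of area
\[
\frac\pi9\rho^2+\frac{7\pi}9-\sin\frac{2\pi}9>3.0336.
\]

Next consider the circle of radius $r\in(1,2/\sqrt3)$ around $O$, and put $b(r)=\pi/3-2\arccos(1/r)>0$. Another center at distance $2h$ from $O$, with $1\le h<r$, removes from $V$ an arc of this circle of angle $2\arccos(h/r)\le\pi/3-b(r)$. Centers farther away remove nothing. Two centers at distances $2h$ and $2h'$, with $h,h'\in[1,r)$, subtend at $O$ an angle of at least $\xi$, where
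\[
\cos\xi=\frac{h^2+h'^2-1}{2hh'}\in\Big(0,\frac56\Big].
\]
So their arcs are separated by at least $\xi-\arccos(h/r)-\arccos(h'/r)$. We have $\sin\xi>1/2$ and
\[
\frac{\partial\cos\xi}{\partial h}=\frac{h^2-h'^2+1}{2h^2h'}\le\frac12,
\]
so $\partial\xi/\partial h\ge-1$. The derivative of $-\arccos(h/r)$ is $(r^2-h^2)^{-1/2}\ge\sqrt3$. The bound on the separation thus increases in $h$, and symmetrically in $h'$. It is therefore at least its value $b(r)$ at $h=h'=1$.

An arc of angle $\pi/3$ either meets at most one removed arc or contains an entire gap between two of them. In both cases an angular measure of at least $b(r)$ remains in $V$. The points of the circle whose direction from $O$ is within $2\pi/3$ of that of $P$ form four such arcs. They lie in $K$, because their squared distance from $P$ is at most $1+r+r^2<3.49<\rho^2$. They contribute a further area of at least
\[
4\int_1^{2/\sqrt3}b(r)\,r\,dr=\frac23\big(2\sqrt3-\pi\big)>0.215,
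\]
which proves the claim.
\end{proof}

Substituting Lemma~\ref{lem:packing} into~\eqref{eq:twosided} gives $|TSP^*|\le2.488\,|TSPN^*|+5.5$. This completes the proof of Theorem~\ref{thm:main}(ii).

\subsection{Overlapping Uniform Disks}

The algorithm of Dumitrescu and T\'oth~\cite[Section~5]{DT} selects a maximal disjoint subfamily $\mathcal I$ from left to right. It computes an $a$-approximate tour $T_{\mathcal I}$ on the $k$ centers of $\mathcal I$, and modifies it near each selected disk so that it meets every input disk. They show (see also~\cite[Section~3.2]{Bercea}) that the resulting tour $T$ satisfies
\[
|T|\le|T_{\mathcal I}|+(Ak+B)R,\qquad A=2\Big(\frac\pi6+\sqrt3-1\Big),\quad B=4-\sqrt3.
\]
An optimal tour on the disks of $\mathcal I$ is no longer than $TSPN^*$. Theorem~\ref{thm:main}(ii), or~\eqref{eq:trivial} if $k\le2$, and Lemma~\ref{lem:packing} therefore give
\[
|T_{\mathcal I}|\le a\big(2.488\,|TSPN^*|+5.5R\big),\qquad kR\le1.1571\,|TSPN^*|+3.42R.
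\]
Since $1.1571A<2.906$ and $3.42A+B<11$, Theorem~\ref{thm:main}(iii) follows.

\section{The Circle Packing Approach to Lower Bounds}\label{sec:lower}

To refute the conjecture we need a tour with sharp angles and a lower bound on the optimum. We get the latter from the control zones of J\"unger and Pulleyblank~\cite{JP}: if $|O_iO_j|\ge a_i+a_j$ for all $i\ne j$, then every tour has length at least $2\sum_ia_i$. Our zones are a self-similar version of the Ford circles~\cite{Ford} at the ratios of consecutive Fibonacci numbers.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal T$ be a tour on the centers whose edges have length at least $\ell$. Move each vertex a distance $R$ against the gradient of the length. From $\|z+h\|\le\|z\|+\langle z,h\rangle/\|z\|+\|h\|^2/(2\|z\|)$ we get
\begin{equation}\label{eq:shrink}
|TSPN^*|\le|\mathcal T|-R\sum_v2\cos(\theta_v/2)+2nR^2/\ell.
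\end{equation}

Let $\lambda=(3+\sqrt5)/2$, so that $\lambda^{1/2}+\lambda^{-1/2}=\lambda-\lambda^{-1}=\sqrt5$. For a large number $M$, put
\[
O_j=\lambda^j\Big(\frac{2(-1)^j}{\sqrt5},\,1\Big),\quad a_j=\lambda^j\quad(1\le j<n),\qquad O_n=(0,-M),\quad a_n=M.
\]
For $i<j<n$ and $k=j-i$,
\[
|O_iO_j|^2-(a_i+a_j)^2=\frac45\lambda^{i+j}\Big(\big(\lambda^{k/2}-(-1)^k\lambda^{-k/2}\big)^2-5\Big).
\]
This is zero for $k=1,2$ and positive for $k\ge3$. Moreover, $|O_jO_n|-(a_j+a_n)$ is nonnegative and tends to $0$ as $M\to\infty$. The tour $\mathcal T=O_1O_2\cdots O_n$ therefore satisfies
\[
|\mathcal T|=2\sum_ja_j+o(1)\le|TSP^*|+o(1).
\]

For $2\le j\le n-2$, the zones at $O_{j-1},O_j,O_{j+1}$ are mutually tangent. So $g_{O_j}=a_j$, and~\eqref{eq:half} gives
\[
\sin^2(\theta_{O_j}/2)=\frac{a_{j-1}a_{j+1}}{(a_{j-1}+a_j)(a_j+a_{j+1})}=\frac\lambda{(1+\lambda)^2}=\frac15.
\]
Hence $2\cos(\theta_{O_j}/2)=4/\sqrt5$. As $M\to\infty$, the edges at $O_n$ become vertical. Since $(\lambda-1)/(\lambda+1)=1/\sqrt5$, the cosines of the angles at $O_1$, $O_{n-1}$ and $O_n$ tend to $-1/\sqrt5$, $1/\sqrt5$ and $1$. Thus
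\[
\sum_v2\cos(\theta_v/2)\ \longrightarrow\ \frac{4(n-3)}{\sqrt5}+\sqrt{2-\tfrac2{\sqrt5}}+\sqrt{2+\tfrac2{\sqrt5}}+2\ >\ \frac{4n}{\sqrt5}-0.614.
\]
Fix $R=1/(500n)$, so that the disks are disjoint, and apply~\eqref{eq:shrink} with $\ell=1$. For large $M$ the detour is at least $(4n/\sqrt5-0.618)R-o(1)$, which proves the first assertion.

For $n\ge11$ we have $4n/\sqrt5-0.62>\sqrt3n$. By Lemma~\ref{lem:flow}, some set of $n$ distinct points in the plane must then have an optimal tour with $\sum_v2\cos(\theta_v/2)>\sqrt3n$. Applying~\eqref{eq:shrink} to that tour proves the second assertion.
\end{proof}

A packing also shows that the factor in Theorem~\ref{thm:main}(ii) cannot be lowered all the way to $2$. We use the alternating strip packing of Moln\'ar (see~\cite{Furedi}). Take the points $(0,-1)$, $(2,-1)$, $(1,\sqrt3-1)$ and their images under the powers of the map $(x,y)\mapsto(x+p,-y)$, where $p=1+\sqrt{4\sqrt3-3}$. They are pairwise at least $2$ apart and within distance $1$ of the $x$-axis. After an arbitrarily small horizontal stretch, the unit disks around them are disjoint. Lay this pattern along the sides of a large square, omitting $O(1)$ disks near the corners. The square meets all the disks, and $|TSP^*|\ge2n$. So the asymptotic factor of the tour on the centers is at least $6/p>2.012$.

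The best detour constant valid for all $n\ge3$ thus lies between $4/\sqrt5$ and $1.97$, and the best asymptotic factor of the tour on the centers of disjoint uniform disks lies between $2.012$ and $2.488$. We leave both exact values open, as well as the $\sqrt3Rn$ bound for $4\le n\le10$.

\end{document}
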